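# The Exact Value of Labeled and Unlabeled Samples in Pattern Recognition with an Unknown Mixture

Claude

*Autonomous unpublished manuscript*

***Abstract*— A training set contains $l$ labeled and $u$ unlabeled samples from a mixture of $K$ densities, one for each class. The weights and densities depend on an unknown parameter, and it is not known which density belongs to which class. For two given densities and $l^{3+\epsilon}/u\to0$, Castelli and Cover showed that a Bayesian classifier has excess risk $O(1/u)+\exp\{-Dl+o(l)\}$. We determine both terms with their exact constants, for any $K$, for unknown densities in a regular family, and with no relation between $l$ and $u$. One term is a Gaussian integral governed by the total Fisher information. The other is $Al^{-1/2}e^{-Dl}$ in the nonlattice case, with $A$ and $D$ explicit. We prove a matching local lower bound for all classifiers. For two given densities we also show that a number of unlabeled samples linear in $l$ suffices to attain the labeling exponent $D$, and we find the critical ratio $u/l$.**

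***Index Terms*— Pattern recognition, labeled and unlabeled samples, mixture models, Bayesian method, exact asymptotics, error exponents.**

## I. Introduction

We study how well a new observation can be classified from a training set $Q$ of $l$ labeled and $u$ unlabeled samples. Let $R(l,u)$ be the probability of error of a Bayesian classifier, let $R^*$ be the Bayes risk, and put $n=l+u$.

Castelli and Cover [1] considered two given densities $g_1,g_2$ with unknown weights $\zeta$ and $\bar\zeta=1-\zeta$, and with an unknown association between densities and classes. We call this the *two-density model*. Their main theorem states that, for smooth densities and $l^{3+\epsilon}/u\to0$,

$$R(l,u)-R^*=O(1/u)+\exp\{-Dl+o(l)\},\qquad e^{-D}=2\sqrt{\zeta\bar\zeta}\int\sqrt{g_1g_2}. \tag{1}$$

They indicate without proof that the growth condition can be relaxed, and in an example they replace $O(1/u)$ by a Fisher information term. They also announce an extension to two unknown parametric densities (see also [3]). These statements, like the result for $u=\infty$ in [2], leave the labeling term undetermined by a factor $e^{o(l)}$.

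Our main result, Theorem 2, covers $K$ classes with unknown weights and unknown parametric densities. It shows that $R(l,u)$ equals $R(l,\infty)$ plus an explicit boundary term, with an error bound valid for all $l$ and $u$. No smoothness in the observation variable is needed. Theorem 1 evaluates $R(l,\infty)$. In the two-density model with a nondegenerate decision boundary, the two theorems replace (1) by

$$R(l,u)-R^*\sim\frac{c}{lI_l+uI_u}+\frac{2(1-2R^*)}{\sqrt{2\pi vl}}\,e^{-Dl} \tag{2}$$

as $l\to\infty$, uniformly in $u\ge0$. Here $I_l,I_u$ are the Fisher informations, and $c,v$ are given below. Theorem 3 shows that no classifier improves on $R(l,u)$ throughout even a shrinking neighborhood of the parameter. Theorem 4 shows that the exponent $D$ can be attained with $u=\lambda l$, and gives the threshold for $\lambda$.

Several later works bound the risk in related models. Ratsaby and Venkatesh [4] treat Gaussian mixtures, Sinha and Belkin [5] imperfect models, and Rigollet [6] the cluster assumption. Dan *et al.* [7] formulate the $K$-class problem as the learning of a permutation and give exponential upper bounds. Zhu [8] gives Fisher information upper bounds for models with no ambiguity in the labels. Ţifrea *et al.* [9] find minimax rates for two symmetric Gaussians, and conclude that the gain from combining the two samples can be seen only in the constants. Exact constants of order $1/n$ for plug-in rules go back to O'Neill [10], and appear in recent work on informatively missing labels [11]. To our knowledge, no earlier result gives the risk to within a factor $1+o(1)$ across the range where estimation errors and labeling errors compete.

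We borrow exponential tilting from Bahadur and Rao [12], the testing approach to posterior concentration from [13], [14], and the margin function from [15]. The test in Theorem 4 is the competitive minimax test of Feder and Merhav [16]. That a finite ratio of sample sizes can recover an ideal exponent was observed, in a Neyman–Pearson problem, by Boroumand and Guillén i Fàbregas [17].

## II. Framework and Preliminaries

Observations lie in $\mathbb R^m$, and densities are taken with respect to a $\sigma$-finite measure $dx$. For $\theta\in\Theta\subset\mathbb R^d$, let $p_k(x;\theta)$, $k=1,\dots,K$, be the $k$th component density multiplied by its weight. An unknown permutation $\sigma$ associates components with labels. A labeled sample $(X_i,Y_i)$ has density $p_{\sigma(y)}(x;\theta)$, as does the new sample $(X_0,Y_0)$. An unlabeled sample has density $f_\theta=\sum_kp_k(\cdot;\theta)$. All samples are independent.

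Let $I_l$ and $I_u$ be the Fisher information matrices for $\theta$ of one labeled and one unlabeled sample, and put

$$J=lI_l+uI_u .$$

Fix an open ball $U\subset\Theta$ with center $\theta_0$. We assume the following.

**H1.** On $U$, $p_k(x;\theta)=p_k(x;\theta_0)e^{\ell_k(x;\theta)}$, where $\ell_k$ is $C^3$ in $\theta$. Its partial derivatives of orders one to three are bounded by a function $F(x)\ge1$, and $\sup_{\theta\in U}\int F^qf_\theta<\infty$ for every $q$.

**H2.** At $\theta_0$, $I_u$ is nonsingular and no two $p_k$ coincide almost everywhere. If $f_{\theta_i}\to f_{\theta_0}$ weakly as distributions, then $\theta_i\to\theta_0$.

**H3.** The prior density $h$ of $\theta$ is positive and Lipschitz on $U$. Under the prior, $\sigma$ is uniform and independent of $\theta$.

The two-density model has $p_1=\zeta g_1$ and $p_2=\bar\zeta g_2$. It satisfies H1 and H2 for *arbitrary* $g_1\ne g_2$ and $0<\zeta_0<1$. Another example is a mixture of $K$ distinct Gaussians with unknown positive weights, means and covariances. There the components are ordered by a linear functional of their parameters that separates the true ones.

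We write $\theta$ for the true parameter, usually suppressing it, and $\theta'$ for a generic one. Put $p^*=\max_kp_k$, so that $R^*=1-\int p^*$. With $\Pi(\cdot|Q)$ the posterior, the Bayesian classifier $\hat Y$ maximizes

$$T_y=\int p_{\sigma(y)}(X_0;\theta')\,d\Pi(\theta',\sigma|Q).$$

The Bayesian classifier $Y^\infty$ that is told $\theta$, but not $\sigma$, maximizes

$$T^\infty_y=\sum_\sigma L_\sigma\,p_{\sigma(y)}(X_0),\qquad L_\sigma=\prod_{i=1}^lp_{\sigma(Y_i)}(X_i).$$

Ties are broken uniformly at random. The two risks are $R(l,u)$ and $R(l,\infty)$. Both rules commute with renaming of the labels, so we may take the true association to be the identity, $\mathrm{id}$. A classifier $\tilde Y$ then has excess risk $E\,\Gamma(X_0,\tilde Y)$, where

$$\Gamma(x,k)=\frac{p^*(x)-p_k(x)}{f(x)}\in[0,1].$$

The letter $C$ denotes constants that may change from line to line. We use two published limit theorems.

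*Stone [18].* Let $W_i$ be i.i.d. with mean zero and finite variance $v$, and nonlattice, that is, not concentrated on any set $t_0+t_1\mathbb Z$. Then, for continuous $\Psi$ of compact support,

$$\sqrt{2\pi vl}\;E\,\Psi(W_1+\dots+W_l)\to\int\Psi(t)\,dt. \tag{3}$$

*Bentkus [19].* Let $S$ be a sum of independent centered vectors $S_i\in\mathbb R^d$, with nonsingular total covariance $\Sigma$. Then, for every convex set $\mathcal C$,

$$|\Pr\{S\in\mathcal C\}-\mathcal N(0,\Sigma)(\mathcal C)|\le C_d\sum_iE\|\Sigma^{-1/2}S_i\|^3. \tag{4}$$

## III. Known Mixture, Unknown Association

Define

$$H_{jk}=\int(\sqrt{p_j}-\sqrt{p_k})^2,\qquad \rho=e^{-D}=1-\min_{j\ne k}H_{jk},$$

and call a minimizing pair $\{j,k\}$ *closest*. For $K=2$, this $D$ is the exponent in (1). We assume throughout that $\rho>0$, which excludes only two classes with disjoint supports.

For a closest pair, let $\tau$ be the transposition of $j$ and $k$. Draw $(X,Y)$ from the density $\sqrt{p_y(x)p_{\tau(y)}(x)}/\rho$ and put $W=\log[p_Y(X)/p_{\tau(Y)}(X)]$. This variable is symmetric and $Ee^{W/2}\le1/\rho$, so all its moments are finite. Its variance is

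$$v_{jk}=\frac2\rho\int\sqrt{p_jp_k}\,\log^2\frac{p_j}{p_k}.$$

Let $m_{jk}(x)$ be the largest of $(p_j+p_k)/2$ and the $p_i$ with $i\ne j,k$.

*Theorem 1:* Let $0<\rho<1$.

a) For all $l$, $R(l,\infty)-R^*\le K!\,e^{-Dl}$.

b) If $W$ is nonlattice for each closest pair, then $R(l,\infty)-R^*=(A+o(1))\,l^{-1/2}e^{-Dl}$, where

$$A=\sum_{\{j,k\}\ \mathrm{closest}}\frac4{\sqrt{2\pi v_{jk}}}\int\sqrt{[(p_j-m_{jk})(m_{jk}-p_k)]_+}\;dx. \tag{5}$$

c) Suppose a member of some closest pair is the sole maximizer of $p_k(x)$ on a set of positive measure. Then, lattice or not, $R(l,\infty)-R^*\ge C^{-1}(l+1)^{-1/2}e^{-Dl}$ for all $l$.

For $K=2$, the condition in c) always holds and $A=2(1-2R^*)/\sqrt{2\pi v}$ with $v=v_{12}$. For $K\ge3$, the other classes enter (5) because the optimal rule may answer with a third class when it is unsure whether $j$ and $k$ have been exchanged.

*Proof:* Integration over the labeled samples gives

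$$\int\sqrt{L_\sigma L_{\sigma'}}=\Big(1-\tfrac12\sum_yH_{\sigma(y)\sigma'(y)}\Big)^l\le\rho^l,\qquad\sigma\ne\sigma'. \tag{6}$$

A permutation other than the identity or a transposition moves at least three points. Hence, unless $\sigma'\sigma^{-1}$ transposes a closest pair, the bound improves to $\rho_1^l$ for some $\rho_1<\rho$.

By (6), the maximum-likelihood association is wrong with probability at most $K!\rho^l$. The rule $Y^\infty$ is at least as good as the rule that adopts this association. This proves a).

Averaging over the true association gives

$$R(l,\infty)-R^*=\frac1{K!}\int G,\qquad G=\int\min_y\sum_\sigma L_\sigma\,(p^*-p_{\sigma(y)})\,dx .$$

The function $G$ vanishes if only one $L_\sigma$ is nonzero. Raising one $L_\sigma$ by $t$ raises $G$ by an amount in $[0,t]$. Let $G_{\sigma\sigma'}$ be $G$ with all likelihoods except $L_\sigma,L_{\sigma'}$ set to zero, and let $L_{(3)}$ be the third largest likelihood (zero if $K=2$). Both $G$ and the sum of $G_{\sigma\sigma'}$ over unordered pairs are within $CL_{(3)}$ of the term belonging to the two largest likelihoods. Among three permutations, two have the same parity and so do not differ by a transposition. Thus $\int L_{(3)}\le C\rho_1^l$.

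Moreover, $G_{\sigma\sigma'}\le\sqrt{L_\sigma L_{\sigma'}}$, and $\int G_{\sigma\sigma'}$ depends only on $\sigma'\sigma^{-1}$. Up to $O(\rho_1^l)$, the excess risk is therefore the sum of $\frac12\int G_{\mathrm{id},\tau}$ over transpositions $\tau$ of closest pairs. Factoring out $\sqrt{L_{\mathrm{id}}L_\tau}$ yields

$$R(l,\infty)-R^*=\rho^l\sum_{\{j,k\}\ \mathrm{closest}}E\,\Psi_{jk}(W_1+\dots+W_l)+O(\rho_1^l), \tag{7}$$

where the $W_i$ are independent copies of the pair's $W$, and

$$\Psi_{jk}(t)=\int\tfrac12\min_y\big\{e^{t/2}(p^*-p_y)+e^{-t/2}(p^*-p_{\tau(y)})\big\}\,dx. \tag{8}$$

This function is continuous and at most $e^{-|t|/2}$. In case b), (4) shows that every unit interval has probability $O(l^{-1/2})$ under the law of $\sum W_i$. Hence (3) extends to $\Psi_{jk}$.

To integrate (8) over $t$, fix $x$ with, say, $p_j\ge p_k$. If $m_{jk}\ge p_j$, the integrand vanishes. Otherwise put $\alpha_1=p_j-m_{jk}$ and $\alpha_2=m_{jk}-p_k$, so that $0<\alpha_1\le\alpha_2$. The integrand is

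$$\tfrac12\min\{(\alpha_1+\alpha_2)e^{-|t|/2},\;2\alpha_1\cosh(t/2)\}.$$

The two expressions cross at $|t|=\log(\alpha_2/\alpha_1)$, and the integral over $t$ is $4\sqrt{\alpha_1\alpha_2}$. This proves b).

In case c), some $\Psi_{jk}$ is everywhere positive. For large $C$ and $l$ we have $\Pr\{|\sum W_i|\le C\}\ge l^{-1/2}$, by (4), or trivially if $v_{jk}=0$. So (7) gives c) for large $l$. The remaining values follow because $R(l,\infty)$ is nonincreasing in $l$. □

### A. An Example

Take the example of [1]: $g_1=2x$ and $g_2=2(1-x)$ on $[0,1]$, with $\zeta=1/2$. Then $R^*=1/4$ and $\rho=\pi/4$. The variable $W$ is distributed as the logit of a Beta$(3/2,3/2)$ variable, so $v=\pi^2-8$ and

$$R(l,\infty)-\frac14\sim\frac{(\pi/4)^l}{\sqrt{2\pi(\pi^2-8)\,l}}.$$

## IV. Unknown Mixture, Unknown Association

Let $s_k(x)=\nabla_\theta\ell_k(x;\theta)$. For $z\in\mathbb R^d$, let $\chi(x,z)$ be the least $k$ maximizing $p_k(x)e^{s_k(x)^Tz}$. Define the *boundary term*

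$$B(l,u)=E\,b(N),\qquad b(z)=E\,\Gamma(X_0,\chi(X_0,z)),\qquad N\sim\mathcal N(0,J^{-1}),$$

with $N$ independent of the data. Define also the margin function

$$M(t)=\Pr\{0<\log[p^*(X_0)/p_k(X_0)]\le t\ \text{ for some }k\}.$$

*Theorem 2:* Assume H1–H3. There is a ball $U_0$ centered at $\theta_0$ with the following property. For every $\epsilon\in(0,1/2)$ and $q>0$ there is a $C$ such that, for all $\theta\in U_0$ and all $l,u\ge0$ with $n\ge1$,

$$|R(l,u)-R(l,\infty)-B(l,u)|\le C\left[n^{-\epsilon/4}e^{-Dl}+n^{-1+\epsilon}M(n^{-1/2+\epsilon})+n^{-q}\right]. \tag{9}$$

Thus the cost of not knowing $\sigma$ and the cost of not knowing $\theta$ add.

The proof distinguishes two situations. When the labeled samples clearly favor the true association, $\hat Y$ behaves like $\chi(X_0,N)$. When they leave it in doubt, $\hat Y$ is almost as good as $Y^\infty$. Put

$$a=\epsilon/12,\qquad r=n^{-1/2+a},\qquad\beta=n^{-1/2+3a},\qquad\kappa=n^{-1+\epsilon},$$

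so that $\kappa=o(\beta)$. A quantity is *negligible* if it is $O(n^{-q})$ for every $q$, uniformly in $\theta\in U_0$ and in the split of $n$ into $l$ and $u$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We need three lemmas, proved in Appendices A1–A3.

*Lemma 1:* There is a ball $U_0$ such that, for every $a\in(0,1/2)$ and $r=n^{-1/2+a}$, the quantity $E\,\Pi(\|\theta'-\theta\|>r\,|\,Q)$ is negligible. If $l\ge n^a$, so is $E\,\Pi(\sigma\ne\mathrm{id}\,|\,Q)$.

Let $S$ be the gradient in $\theta'$ of the log-likelihood of $Q$ at $(\theta,\mathrm{id})$, and put $\xi=J^{-1}S$. Let $\mathcal B=\{\sigma=\mathrm{id},\ \|\theta'-\theta\|\le r\}$, and let $\bar p_k$ be the posterior mean of $p_k(X_0;\theta')$ conditional on $\mathcal B$.

*Lemma 2:* W.o.p., $F\le n^a$ at $X_0$ and at all training observations, $\|\xi\|\le r/2$, and

$$\bar p_k=p_k(X_0)\exp\{s_k(X_0)^T\xi+O(\kappa)\},\qquad k=1,\dots,K.$$

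*Lemma 3:* Suppose a classifier $\tilde Y$ satisfies, w.o.p.,

$$p_{\tilde Y}(X_0)\,e^{s_{\tilde Y}(X_0)^T\xi}\ge e^{-C\kappa}\max_kp_k(X_0)\,e^{s_k(X_0)^T\xi}. \tag{10}$$

Then $\Gamma(X_0,\tilde Y)\le\beta$ w.o.p., and $E\,\Gamma(X_0,\tilde Y)=B(l,u)+O(\kappa M(\beta))$ up to a negligible term.

*Proof of Theorem 2:* We may take $n$ large, and we omit negligible terms. For any set $\mathcal S$ of pairs $(\theta',\sigma)$, the contribution of $\mathcal S$ to $\sum_yT_y/f(X_0)$ has expectation at most $E\,\Pi(\mathcal S|Q)$. By Markov's inequality, each set in Lemma 1 contributes at most $f(X_0)/n$ to $\sum_yT_y$, w.o.p.

*Case 1: $l\ge n^a$.* W.o.p.,

$$T_y=\Pi(\mathcal B|Q)\,\bar p_y+O(\kappa f(X_0)),\qquad\Pi(\mathcal B|Q)\ge\tfrac12. \tag{11}$$

By Lemma 2, $\max_y\bar p_y\ge f(X_0)/(2K)$, so $\hat Y$ satisfies (10). Also, $R(l,\infty)-R^*$ is negligible by Theorem 1a), since $D$ is bounded away from zero near $\theta_0$. Lemma 3 gives (9).

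*Case 2: $l<n^a$.* By H1 and Lemma 2, w.o.p. and for all $\sigma$, $y$ and $\|\theta'-\theta\|\le r$,

$$\prod_ip_{\sigma(Y_i)}(X_i;\theta')=L_\sigma e^{O(\beta)},\qquad p_y(X_0;\theta')=p_y(X_0)e^{O(\beta)}. \tag{12}$$

Neither the prior nor the likelihood of the unlabeled samples depends on $\sigma$. Partition the training sets into three events:

- $\mathcal G$: $L_\sigma\le\kappa L_{\mathrm{id}}$ for all $\sigma\ne\mathrm{id}$.
- $\mathcal D$: the second largest $L_\sigma$ exceeds $\kappa$ times the largest.
- $\mathcal W$: the rest. Here $L_{\mathrm{id}}\le\kappa L_\sigma$ for some $\sigma\ne\mathrm{id}$.

From (6),

$$\Pr(\mathcal G^c)\le K!\,\kappa^{-1/2}\rho^l,\qquad\Pr(\mathcal W)\le K!\,\kappa^{1/2}\rho^l. \tag{13}$$

On $\mathcal G$, (12) shows that $\{\sigma\ne\mathrm{id},\ \|\theta'-\theta\|\le r\}$ has posterior mass $O(\kappa)$, and that (11) holds again. Apply Lemma 3 to the rule equal to $\hat Y$ on $\mathcal G$ and to $\chi(X_0,\xi)$ elsewhere. This gives

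$$E[\Gamma(X_0,\hat Y);\mathcal G]=B(l,u)+O\big(\kappa M(\beta)+\beta\Pr(\mathcal G^c)\big). \tag{14}$$

The definition of $Y^\infty$ implies $\Gamma(X_0,Y^\infty)\le\sum_{\sigma\ne\mathrm{id}}L_\sigma/L_{\mathrm{id}}$. On $\mathcal G$, each summand is at most $(\kappa L_\sigma/L_{\mathrm{id}})^{1/2}$. So (6) gives

$$E[\Gamma(X_0,Y^\infty);\mathcal G]\le K!\,\kappa^{1/2}\rho^l. \tag{15}$$

The event $\mathcal D$ is invariant under renaming of the labels. To compare the two rules on it, we may therefore draw the true association uniformly. The conditional law of $Y_0$ given $(Q,X_0)$ is then proportional to $T_y^\infty$, and

$$E[\Gamma(X_0,\hat Y)-\Gamma(X_0,Y^\infty);\mathcal D]=E\left[\frac{T^\infty_{Y^\infty}-T^\infty_{\hat Y}}{\sum_yT^\infty_y};\mathcal D\right]. \tag{16}$$

By the same invariance, the right side may be evaluated under $\sigma=\mathrm{id}$.

Let $T'_y$ be the part of $T_y$ coming from $\|\theta'-\theta\|\le r$. By (12), $T'_y=\omega T^\infty_ye^{O(\beta)}$ with $\omega$ independent of $y$. W.o.p., $\sum_yT'_y\ge f(X_0)/2$ and $0\le T_y-T'_y\le f(X_0)/n$. Since $\hat Y$ maximizes $T_y$, the ratio in (16) is $O(\beta)$ w.o.p. Hence (16) is $O(\beta\Pr(\mathcal G^c))$.

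Combining (13)–(16), we obtain

$$R(l,u)-R(l,\infty)=B(l,u)+O\big(\kappa M(\beta)+(\beta\kappa^{-1/2}+\kappa^{1/2})\rho^l\big).$$

Since $\kappa^{1/2}\le\beta\kappa^{-1/2}=n^{-\epsilon/4}$ and $\beta\le n^{-1/2+\epsilon}$, this proves (9). □

We next check that the remainder is of smaller order than the main terms.

*Corollary 1:* Fix $\theta\in U_0$. Assume the condition of Theorem 1c), and let $M(t)=O(t^\alpha)$ as $t\to0$, with $\alpha>0$. As $n\to\infty$ in any manner,

$$R(l,u)-R^*=(1+o(1))[R(l,\infty)-R^*]+B(l,u)+o(n^{-(1+\alpha)/2}). \tag{17}$$

Suppose further that $M(t)\asymp t^\alpha$, that $p_k(X_0)$ almost surely has a unique maximizer, and that $K-1$ of the weights are coordinates of $\theta$ on which the component densities do not depend. Then

$$R(l,u)-R^*\sim[R(l,\infty)-R^*]+B(l,u). \tag{18}$$

*Proof:* Choose $\epsilon(1+\alpha)<1/2$ and $q$ large. The last two terms of (9) are then $o(n^{-(1+\alpha)/2})$. The first is $o(R(l,\infty)-R^*)$ when $l\le\log^2n$, by Theorem 1c), and is negligible otherwise. This proves (17).

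For (18), put $t=n^{-1/2}$ and fix $\gamma>0$ such that $M(\gamma t)\le M(t)/2$ for large $n$. With probability at least $M(t)/2$, the log-ratio of the two largest $p_k(X_0)$ lies in $(\gamma t,t]$. The weight coordinates give $\|s_j-s_k\|\ge1$ for $j\ne k$. At such a point, $\chi(X_0,N)$ therefore misses the maximizer with probability at least $1/C$, at a cost $\Gamma\ge t/C$. Hence $B(l,u)\ge n^{-(1+\alpha)/2}/C$. □

For a smooth decision boundary with $b(z)=\frac12z^T\Omega z+o(\|z\|^2)$, boundedness of $b$ gives

$$B(l,u)=\tfrac12\operatorname{tr}\big[\Omega\,(lI_l+uI_u)^{-1}\big]+o(1/n).$$

The next theorem, proved in Appendix A4, shows that these constants cannot be lowered by another choice of classifier.

*Theorem 3:* Assume H1–H3, and fix $\epsilon\in(0,1/2)$ and $q>0$. For all large $n$, every split $n=l+u$ and every classifier, there is a pair $(\theta,\sigma)$ with $\|\theta-\theta_0\|\le n^{-1/2+\epsilon}$ at which the classifier has excess risk at least

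$$(1-n^{-\epsilon/4})\,[R_\theta(l,u)-R^*_\theta]-n^{-q}.$$

### A. The Example Continued

In the two-density model, put $w=\log(\zeta g_1/\bar\zeta g_2)$. Here $s_1-s_2=1/(\zeta\bar\zeta)=I_l$. With $\Phi$ the standard normal distribution function, we have for arbitrary densities

$$B(l,u)=\int|\zeta g_1-\bar\zeta g_2|\;\Phi\Big(-\zeta\bar\zeta\,|w|\sqrt{lI_l+uI_u}\Big)\,dx.$$

Suppose $w(X_0)$ has a density $\psi$ near zero that is continuous at zero. Then $M(t)=O(t)$. Using $|p_1-p_2|=f\tanh(|w|/2)$ and $\int_0^\infty t\,\Phi(-t)\,dt=1/4$, we get

$$B(l,u)=\frac{c+o(1)}{lI_l+uI_u},\qquad c=\frac{\psi(0)I_l^2}{4}.$$

For the regular decision surfaces of [1], the coarea formula supplies $\psi$ and identifies $c$ with the surface integral constant of that paper. If $\psi(0)>0$, then $W$ is nonlattice, and (17) and Theorem 1 give (2).

In the example of Section III-A, $I_l=4$, $I_u=4/3$ and $\psi(0)=1/4$. As $l\to\infty$, uniformly in $u$,

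$$R(l,u)-\frac14\sim\frac1{4l+4u/3}+\frac{(\pi/4)^l}{\sqrt{2\pi(\pi^2-8)\,l}}.$$

## V. Unlabeled Samples Needed for the Labeling Exponent

We remain in the two-density model and write $D(\zeta)$ for the exponent. By [1, Lemma 2], the association can be decided with error exponent $D(\zeta)$ when $l^{3+\epsilon}/u\to0$. We now take $u=\lceil\lambda l\rceil$ with $\lambda\ge0$ fixed.

Let $\nu$ be the probability density proportional to $\sqrt{g_1g_2}$. Evaluate $w$, $I_l$ and $I_u$ at $\zeta_0$, and assume $E_\nu w^2>0$. This is automatic when the supports are identical, as in [1]. Define

$$\lambda^*=\frac{I_l^2}{4I_u}\cdot\frac{\operatorname{Var}_\nu w}{E_\nu w^2}.$$

*Theorem 4:*

a) If $\lambda>\lambda^*$, there are a neighborhood $V$ of $\zeta_0$ and a test of the association whose error probability is at most $Cl\,e^{-lD(\zeta)}$, for all $\zeta\in V$ and both associations.

b) If $\lambda<\lambda^*$, there is no neighborhood of $\zeta_0$ on which a sequence of tests has error probability at most $e^{-lD(\zeta)+o(l)}$ for every $\zeta$ and both associations.

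c) For any compact interval $V\subset(0,1)$, the bound in a) is attainable on $V$ once $\lambda$ is large enough.

*Proof:* Let $P_\zeta$ and $\tilde P_\zeta$ be the likelihoods of $Q$ under the two associations, each multiplied by $e^{lD(\zeta)}$. Let $t,t'$ be the logits of $\zeta,\zeta'$, and put

$$\delta=t-t',\qquad\bar w=\tfrac12(t+t')+\log(g_1/g_2).$$

Apart from the common divisor $2\int\sqrt{g_1g_2}$, a labeled sample contributes $e^{t/2}g_1$ or $e^{-t/2}g_2$ to $P_\zeta$, according to its label. It contributes $e^{-t'/2}g_2$ or $e^{t'/2}g_1$ to $\tilde P_{\zeta'}$. Hence, for $|\gamma|<1/2$,

$$\int P_\zeta^{1/2+\gamma}\tilde P_{\zeta'}^{1/2-\gamma}=e^{l\Lambda(\gamma)+O(1)}, \tag{19}$$

where the $O(1)$ comes from rounding $\lambda l$, and

$$\Lambda(\gamma)=\log E_\nu\cosh(\delta/4+\gamma\bar w)+\lambda\log\int f_\zeta^{1/2+\gamma}f_{\zeta'}^{1/2-\gamma}.$$

The function $\Lambda$ is convex. It is smooth because $E_\nu e^{|w|/2}<\infty$ and $(g_1-g_2)/f_\zeta$ is bounded.

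Let $\gamma\to0$ and $\zeta,\zeta'\to\zeta_0$, so that $\zeta-\zeta'\sim\delta/I_l$. Taylor expansion gives

$$\begin{aligned}\Lambda(\gamma)&=\tfrac12E_\nu(\delta/4+\gamma w)^2-\frac{\lambda I_u}{8I_l^2}\delta^2+o(\gamma^2+\delta^2)\\&=\tfrac12(E_\nu w^2)(\gamma-\gamma_0\delta)^2+\frac{I_u}{8I_l^2}(\lambda^*-\lambda)\delta^2+o(\gamma^2+\delta^2),\end{aligned} \tag{20}$$

where $\gamma_0=-E_\nu w/(4E_\nu w^2)$.

In case a), the choice $\gamma=\gamma_0\delta$ makes $\Lambda(\gamma)\le0$ for all $\zeta,\zeta'$ in a small interval $V$. In case c), the choice $\gamma=0$ does so for large $\lambda$, because

$$\Lambda(0)\le\frac{\delta^2}{32}-\frac\lambda8(\zeta-\zeta')^2\|g_1-g_2\|_1^2 .$$

In either case, take a grid of $O(l)$ points in $V$ with spacing at most $1/l$. Decide by comparing the maxima of $P_\zeta$ and $\tilde P_\zeta$ over the grid. Suppose the first association is true and $\zeta$ is a grid point. An error requires $\tilde P_{\zeta'}\ge P_\zeta$ for some grid point $\zeta'$. By (19), each such event has probability at most $Ce^{-lD(\zeta)}$. Moving $\zeta$ by at most $1/l$ changes its likelihood and $e^{-lD(\zeta)}$ by bounded factors. The other association is symmetric. This proves a) and c).

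For b), fix distinct $\zeta,\zeta'$ close to $\zeta_0$. By (20), $\Lambda$ is positive on the interval $|\gamma-\gamma_0\delta|\le|\delta|$, and is larger at its ends than at its center. So there is a $\gamma$ with $\Lambda'(\gamma)=0$ and $\Lambda(\gamma)>0$.

Under the product law proportional to the integrand in (19), $Z=\log(P_\zeta/\tilde P_{\zeta'})$ has mean $O(1)$ and variance $O(l)$. Also, $\min(P_\zeta,\tilde P_{\zeta'})$ is at least that integrand times $e^{-|Z|}$. Let $e_1,e_2$ be the error probabilities of any test under these two hypotheses. Jensen's inequality gives

$$e^{lD(\zeta)}e_1+e^{lD(\zeta')}e_2\ge\int\min(P_\zeta,\tilde P_{\zeta'})\ge e^{l\Lambda(\gamma)-O(\sqrt l)}.$$

The right side grows exponentially, which proves b). □

In the example, $E_\nu w=0$ and $\lambda^*=3$. For the labeling exponent near $\zeta=1/2$, any ratio above three unlabeled samples per label is as good as an infinite supply, and no ratio below three is.

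## VI. Discussion and Conclusions

Under the conditions of Theorem 1b) and (18), the excess risk is asymptotic to $B(l,u)+Al^{-1/2}e^{-Dl}$ as $l\to\infty$, whatever the value of $u$. The two terms of (2) balance when $u\asymp\sqrt l\,e^{Dl}$. More precisely, if $Dl=\log u-\frac12\log\log u+t$ with $t$ bounded, then

$$u\,[R(l,u)-R^*]=\frac c{I_u}+A\sqrt D\,e^{-t}+o(1).$$

The transition between the two regimes thus takes only a bounded number of labels.

If $M$ vanishes near zero and $l/\log n\to\infty$, then (9) shows only that the excess risk is smaller than every power of $n$. In the two-density model with $|w|$ bounded away from zero, Theorem 4 says more. The optimal partition is then constant near $\zeta_0$, and labeling it with the test above gives excess risk $O(le^{-Dl})$ whenever $\lambda>\lambda^*$.

Our results keep $K$ and $d$ fixed and require a correctly specified model with $I_u$ nonsingular. They do not settle the case $\lambda=\lambda^*$.

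## Appendix

By H1, the derivatives of $\log f_\theta$ up to order three are $O(F^3)$, and $\theta\mapsto p_k(\cdot;\theta)$ is twice continuously differentiable in $L^1$ with bounded derivatives. The usual information identities therefore hold, and $I_u$ is continuous. The unlabeled score is the conditional mean of the labeled score, so $I_l\succeq I_u$. For $U_0$ small, the eigenvalues of $J$ thus lie between $n/C$ and $Cn$.

### A1. Proof of Lemma 1

Let $L(\theta',\sigma)$ be the likelihood of $Q$, and put $L_0=L(\theta,\mathrm{id})$. Let $\bar L$ be the prior average of $L(\theta',\mathrm{id})$ over $\|\theta'-\theta\|\le t$, for small $t$. Then $\|\bar L-L_0\|_1\le Cnt$, so $\Pr\{\bar L<L_0/2\}\le Cnt$. Outside this event, the normalizing constant of the posterior is at least $t^dL_0/C$.

Suppose a test of $(\theta,\mathrm{id})$ against a set $\mathcal S$ has all error probabilities at most $\varepsilon_n$. Splitting according to its outcome and using Fubini's theorem gives

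$$E\,\Pi(\mathcal S|Q)\le\varepsilon_n+Cnt+C\varepsilon_nt^{-d}.$$

We may take $t$ to be any negative power of $n$. It therefore suffices to find tests with negligible $\varepsilon_n$.

Let $\phi_1=1\{F\le C_1\}\,\nabla\log f_{\theta_0}$. For large $C_1$, the Jacobian of $\theta\mapsto\int\phi_1f_\theta$ at $\theta_0$ is close to $I_u$. This map is then bi-Lipschitz on a ball $U_1$ around $\theta_0$. By H2, the distributions $f_{\theta'}$ with $\theta'\notin U_1$ avoid a weak neighborhood of $f_{\theta_0}$. So some bounded vector function $\phi_2$ has its means under those distributions bounded away from its mean under $f_{\theta_0}$.

Put $\phi=(\phi_1,\phi_2)$. For $U_0$ small and $\theta\in U_0$,

$$\Big\|\int\phi\,(f_{\theta'}-f_\theta)\Big\|\ge r/C\quad\text{whenever }\|\theta'-\theta\|>r.$$

Under $(\theta',\sigma)$, all $n$ observations have density $f_{\theta'}$. Reject when the empirical mean of $\phi$ is farther than $r/(2C)$ from $\int\phi f_\theta$. Hoeffding's inequality gives $\varepsilon_n\le C\exp(-n^{2a}/C)$, which proves the first claim.

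For $\sigma\ne\mathrm{id}$, consider the set $\{(x,y):p_{\sigma(y)}(x;\theta_0)>p_y(x;\theta_0)\}$. By H2 and $L^1$ continuity, its probabilities under $(\theta,\mathrm{id})$ and $(\theta',\sigma)$ differ by at least $1/C$, provided $U_0$ is small and $\|\theta'-\theta\|\le r$. Its frequency among the labeled samples gives a test with $\varepsilon_n\le Ce^{-l/C}$. Together with the first claim, this proves the second. □

### A2. Proof of Lemma 2

The bound on $F$ follows from Markov's inequality and a union bound.

Consider a sum of $n$ independent centered variables with uniformly bounded moments of each order. Its $2q$th moment is $O(n^q)$, so it is $O(n^{1/2+a/2})$ w.o.p. Hence, w.o.p.:

- $\|S\|=O(n^{1/2+a/2})$, and so $\|\xi\|\le r/2$.
- The Hessian of $\log L(\cdot,\mathrm{id})$ at $\theta$ is $-J+O(n^{1/2+a/2})$.
- The sum of $F^3$ over the training set is $O(n)$, and so the third derivatives are $O(n)$ on $U$.

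For $\|z\|\le r$, Taylor's theorem, H3 and $nr^3=\beta$ now give

$$\log[L(\theta+z,\mathrm{id})\,h(\theta+z)]=\text{const}-\tfrac12(z-\xi)^TJ(z-\xi)+O(\beta).$$

Conditional on $\mathcal B$, the posterior density of $z$ is thus $e^{O(\beta)}$ times that of $\mathcal N(\xi,J^{-1})$ conditioned on $\|z\|\le r$. This conditioning changes the Gaussian mean negligibly. So the conditional posterior mean of $z$ is $\xi+O(r\beta)$.

Finally, when $F(X_0)\le n^a$,

$$p_k(X_0;\theta+z)=p_k(X_0)\,[1+s_k(X_0)^Tz+O(n^{2a}r^2)].$$

Averaging over $z$ proves the lemma, because $n^ar\beta+n^{2a}r^2=O(\kappa)$. □

### A3. Proof of Lemma 3

Let $\mathcal K(x)=\{k:p_k(x)\ge e^{-\beta}p^*(x)\}$. If $F(x)\le n^a$ and $\|z\|\le r$, then $s_k(x)^Tz=o(\beta)$. Since also $\kappa=o(\beta)$, the labels $\tilde Y$, $\chi(X_0,\xi)$ and $\chi(X_0,N)$ all lie in $\mathcal K(X_0)$ w.o.p.

On $\mathcal K(x)$ we have $\Gamma(x,k)\le\beta$, which is the first claim. Moreover, $\Gamma(x,\cdot)$ vanishes on $\mathcal K(x)$ unless $x$ lies in a set of probability $M(\beta)$. It remains to show that each $x$ in this set contributes an error $O(\kappa)$. Recall that $\xi$ is independent of $X_0$.

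By (4), the laws of $\xi$ and $N$ differ by $O(n^{-1/2})$ on convex sets. Each set $\{z:\chi(x,z)=k\}$ is convex. Therefore

$$\sum_{k\in\mathcal K(x)}\Gamma(x,k)\,\big|\Pr\{\chi(x,\xi)=k\}-\Pr\{\chi(x,N)=k\}\big|\le C\beta n^{-1/2}\le C\kappa .$$

Next, suppose that $\tilde Y=j$ and $\chi(x,\xi)=k$ with $j,k\in\mathcal K(x)$, and put $w_{jk}=\log(p_j/p_k)$. The two values of $\Gamma$ differ by at most $|w_{jk}|\le\beta$. Condition (10) forces $\xi$ into the convex set

$$\{z:|w_{jk}+(s_j-s_k)^Tz|\le C\kappa\}.$$

For a centered normal variable $Z$ of any variance, any real $w$ and any $t>0$,

$$|w|\Pr\{|w+Z|\le t\}\le2t.$$

This is clear if $|w|\le2t$ or $Z=0$. Otherwise, the density of $Z$ at distance at least $|w|/2$ from zero is at most $2/(\sqrt{2\pi e}\,|w|)\le1/|w|$, and the bound follows.

Each pair $(j,k)$ therefore contributes at most $C\kappa+C\beta n^{-1/2}=O(\kappa)$. Summing over pairs and integrating over $x$ completes the proof. □

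### A4. Proof of Theorem 3

Put $r=n^{-1/2+\epsilon/2}$ and $j_*=\lfloor n^{\epsilon/2}\rfloor$. For $1\le j\le j_*$, let $V_j$ be the ball of radius $jr$ around $\theta_0$. Write $\Delta(\theta)=R_\theta(l,u)-R^*_\theta$ and

$$\mu_j=\int_{V_j}(\Delta+n^{-q})\,h\,d\theta.$$

Since $\mu_1\ge r^dn^{-q}/C$ and $\mu_{j_*}\le2$, some $j<j_*$ satisfies

$$\mu_j\ge(1-Cn^{-\epsilon/2}\log n)\,\mu_{j+1}. \tag{21}$$

Draw $(\theta,\sigma)$ from the prior. Let $q'=q+d+1$, and let $\mathcal A$ be the event $\Pi(\theta'\notin V_{j+1}|Q)\le n^{-q'}$. By Lemma 1 with $a=\epsilon/2$, for large $n$ the event $\mathcal A$ fails with probability at most $n^{-q'}$ whenever $\theta\in V_j$.

Let $\mathcal E,\mathcal E'\in[0,1]$ be the excess error probabilities, given $(Q,\theta,\sigma)$, of the Bayesian classifier and of its competitor. The former is optimal given $Q$, and $\mathcal A$ is determined by $Q$. Hence

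$$E[\mathcal E';\theta\in V_{j+1}]+n^{-q'}\ge E[\mathcal E';\mathcal A]\ge E[\mathcal E;\mathcal A]\ge E[\mathcal E;\theta\in V_j]-n^{-q'}.$$

Let $\Delta'(\theta)$ be the competitor's excess risk averaged over $\sigma$. Since $n^{-q'}\le C\mu_{j+1}/n$, the last display and (21) give

$$\int_{V_{j+1}}(\Delta'+n^{-q})\,h\,d\theta\ge\mu_j-2n^{-q'}\ge(1-n^{-\epsilon/4})\,\mu_{j+1}$$

for large $n$. So some $\theta\in V_{j+1}$ has $\Delta'(\theta)+n^{-q}\ge(1-n^{-\epsilon/4})\Delta(\theta)$. At this $\theta$, some $\sigma$ has excess risk at least the average $\Delta'(\theta)$. □

## References

[1] V. Castelli and T. M. Cover, "The relative value of labeled and unlabeled samples in pattern recognition with an unknown mixing parameter," *IEEE Trans. Inform. Theory*, vol. 42, pp. 2102–2117, 1996.

[2] V. Castelli and T. M. Cover, "On the exponential value of labeled samples," *Pattern Recogn. Lett.*, vol. 16, pp. 105–111, 1995.

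[3] V. Castelli, "The relative value of labeled and unlabeled samples in pattern recognition," Ph.D. dissertation, Stanford Univ., 1994.

[4] J. Ratsaby and S. S. Venkatesh, "Learning from a mixture of labeled and unlabeled examples with parametric side information," in *Proc. COLT*, 1995.

[5] K. Sinha and M. Belkin, "The value of labeled and unlabeled examples when the model is imperfect," in *Proc. NIPS*, 2007.

[6] P. Rigollet, "Generalization error bounds in semi-supervised classification under the cluster assumption," *J. Mach. Learn. Res.*, vol. 8, pp. 1369–1392, 2007.

[7] C. Dan, L. Leqi, B. Aragam, P. Ravikumar, and E. P. Xing, "Sample complexity of nonparametric semi-supervised learning," arXiv:1809.03073, 2018.

[8] J. Zhu, "Semi-supervised learning: The case when unlabeled data is equally useful," in *Proc. UAI*, 2020.

[9] A. Ţifrea, G. Yüce, A. Sanyal, and F. Yang, "Can semi-supervised learning use all the data effectively? A lower bound perspective," in *Proc. NeurIPS*, 2023.

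[10] T. O'Neill, "The general distribution of the error rate of a classification procedure with application to logistic regression discrimination," *J. Amer. Statist. Assoc.*, vol. 75, 1980.

[11] J. Wu, Y.-G. Wang, and G. J. McLachlan, "Semi-supervised classification with informative missing labels in Weibull mixture models," arXiv:2609.00774, 2026.

[12] R. R. Bahadur and R. Ranga Rao, "On deviations of the sample mean," *Ann. Math. Statist.*, vol. 31, pp. 1015–1027, 1960.

[13] L. Schwartz, "On Bayes procedures," *Z. Wahrsch. Verw. Gebiete*, vol. 4, pp. 10–26, 1965.

[14] I. A. Ibragimov and R. Z. Has'minskii, *Statistical Estimation: Asymptotic Theory*. New York: Springer, 1981.

[15] E. Mammen and A. B. Tsybakov, "Smooth discrimination analysis," *Ann. Statist.*, vol. 27, pp. 1808–1829, 1999.

[16] M. Feder and N. Merhav, "Universal composite hypothesis testing: A competitive minimax approach," *IEEE Trans. Inform. Theory*, vol. 48, pp. 1504–1517, 2002.

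[17] P. Boroumand and A. Guillén i Fàbregas, "Universal Neyman–Pearson classification with a partially known hypothesis," *Inform. Inference*, vol. 13, iaae010, 2024.

[18] C. Stone, "A local limit theorem for nonlattice multi-dimensional distribution functions," *Ann. Math. Statist.*, vol. 36, pp. 546–551, 1965.

[19] V. Bentkus, "A Lyapunov-type bound in $\mathbb R^d$," *Theory Probab. Appl.*, vol. 49, pp. 311–323, 2005.
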